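# Rollout-based Game-tree Search Attains the Knuth–Moore Bound with Imperfect Move Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

With perfect move ordering, alpha-beta solves a game tree of degree $b$ and height $h$ in $\Theta(b^{h/2})$ leaf expansions, and no algorithm does better. We show that this cost is attainable with an ordering that is far from perfect. If the expected number $m$ of moves ranked ahead of the best one is at most a small constant times $\sqrt b$, a rollout-based algorithm solves every game exactly in $O(b^{h/2})$ expected expansions. Alpha-beta, and every algorithm that dominates it, is exponentially slower in the worst case for every $m>0$. For large $b$, under mild conditions on the ranks, we show that the optimal branching factor is $(1+o(1))\max(\sqrt b,m)$, with a sharp threshold for the Knuth–Moore bound at $m=\sqrt b$.

## 1. Introduction

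Best-first search has long promised to solve games more cheaply than alpha-beta. SSS* [Stockman, 1979], its reformulation MTD($+\infty$) [Plaat et al., 1996], and the rollout method FSSS-Minimax [Weinstein et al., 2012] all *dominate* alpha-beta: they never expand a leaf that it prunes. Weinstein et al. also fitted growth curves on random trees, and these suggested that rollouts lower the base of the exponential.

The standard models leave no room for such a gain. With independent, identically distributed leaves, alpha-beta has the optimal branching factor [Pearl, 1982; Tarsi, 1983]. It is also optimal under perfect move ordering [Knuth and Moore, 1975]. With no ordering information, randomized depth-first pruning is optimal in the worst case [Saks and Wigderson, 1986]. In a recent model with dependent leaves, all the algorithms studied again appear to share one branching factor [Boige et al., 2025].

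Real programs have move ordering that is informative but fallible. Suppose that on average $m$ moves are ranked ahead of the best one. Alpha-beta must refute those moves, which can raise its branching factor to

$$\rho_{\alpha\beta}(m)=\frac m2+\sqrt{b+\frac{m^2}{4}} .$$

This is the Knuth–Moore rate at $m=0$ and the Saks–Wigderson rate at $m=(b-1)/2$. Since it is optimal at both ends, one might expect it to be optimal in between.

This paper shows that it is not. We introduce Rank-Guided Search (RGS), whose expected cost stays within a constant factor of the Knuth–Moore minimum, at all heights, until $m$ reaches order $\sqrt b$. The underlying observation is that refuting a failed candidate usually contributes nothing to the final proof. Statistical evidence against the candidate is enough, and rollouts can gather it at an exponentially smaller cost. The value returned is still exact.

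We first describe the setting and the algorithm, then illustrate the gain on synthetic trees. The formal comparison proves the upper bound, shows that domination of alpha-beta rules the gain out, and gives an asymptotically matching lower bound for all algorithms. We close with related work and open questions.

## 2. Setting

A game is a complete $b$-ary tree of height $h$ with real leaf values, where $b\ge2$. The children of a state $s$, in the order presented to the algorithm, are $s_1,\dots,s_b$. Values are taken from the viewpoint of the player to move, so $v(s)=\max_i(-v(s_i))$.

An algorithm may be randomized, but must always return the root value. Its cost is the number of leaf expansions, counting repetitions. Every algorithm needs $\Omega(b^{h/2})$ expansions on every tree [Knuth and Moore, 1975]. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $b$ and the ordering parameters, but not on $h$ or the game.

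A *test* asks whether the root value is at least $t$. Call a state at even depth a *win* if $v(s)\ge t$, and a state at odd depth a win if $v(s)>-t$. Other states are *losses*. An interior state is a win exactly when some child is a loss, and every optimal move from a win leads to a loss.

### 2.1. Move Ordering

The *rank* $R$ of an interior state is the position of its first optimal move.

The main example to keep in mind is an arbitrary fixed game in which a heuristic orders the moves at random, independently at different states. The distribution of the order may vary from state to state and may depend on the game. Only the law of $R$ is constrained. The following definition also covers games generated from the top down.

Let $\mathcal P$ be a set of laws on $\{1,\dots,b\}$. A random tree with a nonrandom root value is *$\mathcal P$-ordered* if it is a leaf, or if there is a random variable, its *local data*, such that:

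1. The local data determine $v(s_1),\dots,v(s_b)$ at the root, and the law of $R$ lies in $\mathcal P$.
2. Given the local data, the $b$ subtrees are independent and $\mathcal P$-ordered.

We say *$m$-ordered* when $\mathcal P$ consists of all laws with $\mathbb E[R-1]\le m$. For a law $p$, we say *$p$-ordered* when $\mathcal P$ consists of all laws stochastically no larger than $p$. In that case we write $m=\mathbb E_p[R-1]$.

Our sharpest results assume that ranks comparable to $b$ contribute little to the mean:

$$\mathbb E_p\big[(R-1)\,\mathbf 1\{R-1>\delta b\}\big]\le\delta\,(m+\sqrt b).\tag{1}$$

This holds, for example, if $\mathbb E_p[R^2]\le\delta^2b^{3/2}$. The best move may still appear anywhere in the list.

## 3. Rank-Guided Search

RGS is built from *probes*, which gather evidence about the outcome of a test. Fix weights $1=\kappa_1<\dots<\kappa_b$ and a number $\eta\in(0,1/2]$. Put

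$$D=\sum_i\kappa_i^{-2},\qquad q_i=\frac{\eta}{D\kappa_i^2},$$

so that $\sum_i q_i=\eta$.

A probe keeps a win score $w(s)$ and a loss score $\ell(s)$ at each state. Both equal 1 at an unexpanded leaf. Expanding a leaf raises the score of its actual outcome to $\infty$. At interior states,

$$\ell(s)=\min_i\kappa_i\,w(s_i),\qquad w(s)=\max\Big(1,\ \max_i q_i\,\ell(s_i)\Big).\tag{2}$$

All scores in an untouched subtree equal 1, so they need not be stored. A state is *open* while both of its scores are finite, and *closed* otherwise.

**Algorithm 1: One rollout of a probe**

```
Rollout(s)
  if s is a leaf then
      expand s and update its scores
  else
      i ← leftmost minimizer of κ_i · w(s_i)
      Rollout(s_i)
      recompute ℓ(s) and w(s) by (2)
```

For an example, take $b=36$, $h=3$, $\kappa_i=i$ and $\eta=1/2$, so that $q_1\approx0.31$. Suppose the first root move is refuted by the first reply. Alpha-beta expands all 36 leaves under that reply. After six of them, the probe has $w(s_1)=7q_1>\kappa_2$ and turns to the second root move. It returns to the first only if evidence accumulates against the alternatives.

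A probe may keep switching among several winning moves, and this is wasteful when building a complete proof. RGS therefore builds the proof separately and uses probes as advisers.

A *claim* is a pair $(s,\text{win})$ or $(s,\text{loss})$. Claims become *established* as follows:

- A leaf claim is established when `Step` expands the leaf and finds the claim true.
- An interior claim $(s,\text{win})$ is established when some $(s_i,\text{loss})$ is.
- An interior claim $(s,\text{loss})$ is established when every $(s_i,\text{win})$ is.

Each interior claim $(s,\text{win})$ owns counters $n_1,\dots,n_b$, initially zero, and $b$ private probes. Probe $i$ runs on the subtree of $s_i$, and $w_i$ is its current win score at $s_i$. Probes share no information.

**Algorithm 2: RGS**

```
Value(s)
  if s is a leaf then expand s and return v(s)
  x ← −Value(s_1)
  for i ← 2...b do
      if Test(s_i, −x) = loss then x ← −Value(s_i)
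  return x

Test(s, t)                    // s is the root; memory starts empty
  alternate Step(s, win) and Step(s, loss)
  return the outcome whose claim is established first

Step(s, c)                    // s has height j
  if s is a leaf then expand s
  else if c = loss then
      Step(s_i, win) for the leftmost unestablished (s_i, win)
  else
      i ← leftmost minimizer of max(w_i, b·j²)
      n_i ← n_i + 1
      if j²+1 does not divide n_i then Step(s_i, loss)
      else if s_i is open in probe i then Rollout(s_i) in probe i
```

The procedure `Value` is Scout [Pearl, 1980] with a new test. Each call to `Step` follows one downward trajectory and expands at most one leaf.

## 4. Comparison on Synthetic Trees

The *reluctant tree* with rank law $p$ is generated from the outcome at its root. All children of a loss are wins. A win has exactly one losing child, whose position is drawn independently from $p$. Winning leaves have value $1$ and losing leaves have value $-1$. This tree is $p$-ordered. For uniform $p$, it is the hard instance of Saks and Wigderson [1986].

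With window $(-1,1)$, alpha-beta solves the children from left to right and stops at the first loss. Its expected costs $c_j$ on a win and $c'_j$ on a loss of height $j$ satisfy

$$c_j=m\,c_{j-1}+c'_{j-1},\qquad c'_j=b\,c_{j-1},\qquad c_0=c'_0=1.\tag{3}$$

Hence $c_j=\Theta(\rho_{\alpha\beta}(m)^j)$.

The table compares branching factors, in units of $\sqrt b$, for truncated geometric rank laws as $b\to\infty$. Its entries follow from (3) and the theorems below; they are not measurements.

| $m/\sqrt b$ | Alpha-beta | RGS | Best possible |
|---|---|---|---|
| 0.5 | 1.28 | 1 | 1 |
| 0.9 | 1.55 | 1 | 1 |
| 1 | 1.62 | $1+o(1)$ | $1+o(1)$ |
| 2 | 2.41 | $2+o(1)$ | $2+o(1)$ |

## 5. Formal Comparison

We begin with correctness, which needs no assumption on the ordering.

The *true score* of a state is $w$ if it is a win and $\ell$ if it is a loss. The other is its *false score*. Let $Z(s)$ be the false score of $s$ when every leaf below it has been expanded.

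**Theorem 1 (RGS)** *On every tree, RGS terminates and returns the root value.*

**Proof** By induction from (2), scores are at least 1 and never decrease, and only a true score can be infinite. In particular, the false score of $s$ never exceeds $Z(s)<\infty$.

Suppose a rollout moves from an open state $s$ to $s_i$. Then $w(s_i)<\infty$ because $\ell(s)<\infty$, and $\ell(s_i)<\infty$ because $w(s)<\infty$. So every rollout ends at a new leaf, and a probe closes after finitely many rollouts.

Only true claims can be established. We show by induction on height that each is established after finitely many steps. This is immediate for leaves and for losses.

At a win, some losing child $s_r$ has $w_r\le Z(s_r)$ at all times. A winning child is therefore never selected once its probe closes, so it is selected only finitely often. If the steps continued forever, a losing child would be selected infinitely often, and its claim would be established by induction. Thus `Test` terminates correctly, and so does `Value`. ■

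**Theorem 2 (Cost of RGS)**

*(a) For every $b\ge2$, with parameters depending only on $b$, RGS has expected cost $O(b^{h/2})$ on all $m$-ordered trees with $m\le10^{-4}\sqrt b$.*

*(b) For every $\varepsilon\in(0,1/2)$ there are $\delta>0$ and $b_0$ such that the following holds whenever $b\ge b_0$ and $p$ satisfies (1). With parameters depending only on $b,m,\varepsilon$, RGS has expected cost $O(\rho^h)$ on all $p$-ordered trees, where $\rho\le(1+\varepsilon)\max(\sqrt b,m)$. If $m\le(1-\varepsilon)\sqrt b$, then $\rho=\sqrt b$.*

We analyze general weights first and choose them in Section 5.4. Fix $k>0$, $a>0$ and $\theta\in(0,1/2]$. Assume that

$$\kappa_i\ge1+\frac{i-1}{k},\qquad \mathbb E[\kappa_R]\le1+a\ \text{ for every law in }\mathcal P,\qquad\eta(1+a)<1.$$

Define

$$\lambda=\frac{a}{1-\eta(1+a)},\qquad\zeta=\frac{\eta\lambda}{1-\eta},$$

and assume also that $\zeta<1$. Finally, put

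$$G=\sum_i\kappa_i^{-\theta},\qquad F=\Big(\theta+\frac{k}{1-\theta}\Big)\lambda,\qquad J=G\Big(\frac D\eta\Big)^{\theta}\frac{1+a}{1-\zeta},$$

and let $\sigma$ be the positive root of $\sigma^2=F\sigma+J$.

We establish three properties, uniformly over $\mathcal P$-ordered trees with root $s$ and over test thresholds. At an interior win, $r$ denotes the position of the first losing child, and $Y=\kappa_rZ(s_r)$. The local data determine $r$, and $r\le R$.

### 5.1. Property 1: False Scores Stay Small

*At an interior win, $Z(s)\le Y$ and $\mathbb E[Y-1]\le\lambda$. At a loss,*

$$\mathbb E[Z(s)-1]\le\eta\lambda,\qquad\mathbb E\big[Z(s)\mathbf 1\{Z(s)>1\}\big]\le\zeta.$$

**Proof** We use induction on height. Leaves have $Z=1$.

At a win, (2) gives $Z(s)\le Y$. Conditioning on the local data,

$$\mathbb E[Y]\le(1+a)(1+\eta\lambda)=1+\lambda.$$

At a loss, all children are wins and $Z(s)=\max(1,\max_iq_iZ(s_i))$. Hence

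$$Z(s)-1\le\sum_iq_i\,(Z(s_i)-1),$$

and the right side has expectation at most $\eta\lambda$.

If $Z(s)>1$, then $Z(s)=q_iZ(s_i)$ for some $i$ with $Z(s_i)>1/\eta$. For that child, $Z(s_i)\le(Z(s_i)-1)/(1-\eta)$. So $Z(s)\mathbf 1\{Z(s)>1\}$ is at most the same sum divided by $1-\eta$. ■

### 5.2. Property 2: True Scores Grow Quickly

Run a probe from $s$ until it closes. Let $N(s,y)$ count the rollouts that begin while the true score of $s$ is at most $y$. Note that $N(s,y)=0$ for $y<1$.

*There is a constant $C$ such that $\mathbb E[N(s,y)]\le C\sigma^jy^\theta$ for every $s$ of height $j$ and every $y>0$.*

**Proof** Let $A_j$ and $B_j$ be the suprema of $\mathbb E[N(s,y)]/y^\theta$ over wins and losses of height $j$, respectively. Then $A_0=B_0=1$.

Choices inside a subtree depend only on its own scores. The rollouts entering $s_i$ therefore form an initial segment of a probe run from $s_i$ alone.

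*Losses.* A counted rollout that enters $s_i$ has $\kappa_iw(s_i)=\ell(s)\le y$. So $N(s,y)\le\sum_iN(s_i,y/\kappa_i)$, and

$$B_j\le G\,A_{j-1}.\tag{4}$$

*Wins.* Condition on the local data. Let the losing children have positions $r=r_1<r_2<\cdots$, and put $Z_t=Z(s_{r_t})$. Any rollout that enters $s_i$ has

$$\kappa_iw(s_i)=\ell(s)\le\kappa_{r_t}Z_t\quad\text{for every }t.\tag{5}$$

First consider the winning children. By (5), such a child $s_i$ receives at most $N(s_i,Y/\kappa_i)$ rollouts, and its subtree is independent of $Y$. Given $Y$, the expected total is therefore at most

$$A_{j-1}\sum_{i\ne r:\ \kappa_i\le Y}(Y/\kappa_i)^\theta .$$

The lower bound on the weights gives

$$\sum_{i:\ \kappa_i\le Y}\kappa_i^{-\theta}\le1+\int_0^{k(Y-1)}(1+x/k)^{-\theta}\,dx=1+\frac{k(Y^{1-\theta}-1)}{1-\theta}.$$

Multiply by $Y^\theta$ and remove the term $i=r$, which is at least 1. This yields

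$$\sum_{i\ne r:\ \kappa_i\le Y}(Y/\kappa_i)^\theta\le Y^\theta-1+\frac{k(Y-Y^\theta)}{1-\theta}\le\Big(\theta+\frac k{1-\theta}\Big)(Y-1).$$

By Property 1, the winning children contribute at most $FA_{j-1}$ to the unconditional expectation.

Now consider the losing children. A counted rollout has $q_{r_t}\ell(s_{r_t})\le w(s)\le y$. So $s_{r_t}$ receives at most $N(s_{r_t},y/q_{r_t})$ counted rollouts. Since $2\theta\le1$, this bound has expectation at most

$$B_{j-1}\,(yD/\eta)^\theta\,\kappa_{r_t}.$$

By (5), the child is entered only on the event

$$E_t=\{\kappa_{r_t}\le\kappa_{r_u}Z_u\text{ for all }u<t\},$$

which is independent of its subtree. For $t\ge2$, this event implies that $\kappa_{r_t}\le\kappa_rZ_1$ and that $Z_u>1$ for all $u<t$. Independence and Property 1 give

$$\kappa_{r_t}\Pr(E_t)\le\kappa_r\prod_{u<t}\mathbb E\big[Z_u\mathbf 1\{Z_u>1\}\big]\le\kappa_r\zeta^{t-1}.$$

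This also holds for $t=1$. Sum over $t$ and average over the local data. Since only $y\ge1$ matters, we obtain

$$A_j\le F A_{j-1}+(J/G)\,B_{j-1}.$$

With (4), this gives $A_j\le FA_{j-1}+JA_{j-2}$ for $j\ge2$. Both $A_j$ and $B_j$ are therefore $O(\sigma^j)$. ■

### 5.3. Property 3: Proofs Are Found with Little Waste

*Suppose that $\mathbb E[R-1]\le m$ for every law in $\mathcal P$. If $\rho\ge\sqrt b$ and $\rho>\max(\sigma,1+m)$, then RGS has expected cost $O(\rho^h)$.*

**Proof** Let $T(s)$ be the number of calls to `Step` on the true claim at $s$ that are needed to establish it. This depends only on the subtree of $s$ and the threshold. Let $S_j$ and $S'_j$ be the suprema of $\mathbb E[T(s)]$ over wins and losses of height $j$. Clearly $S'_j\le bS_{j-1}$.

Let $s$ be an interior win. Condition on its local data and put $y=\max(Z(s_r),bj^2)$. A child $s_i$ can be selected only while $w_i\le y$.

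A winning child has $w_i>y$ once its probe has made $N(s_i,y)$ rollouts. It is thus selected at most $(j^2+1)N(s_i,y)$ times. Its subtree is independent of $y$, and $\mathbb E[y^\theta]\le\mathbb E[y]\le bj^2+1$ by Property 1. By Property 2, all winning children together receive $O(j^4\sigma^j)$ selections in expectation.

A losing child $s_i$ is selected at most $(1+j^{-2})T(s_i)$ times. If $Z(s_r)\le bj^2$, the index $r$ always attains the minimum in `Step`, so no child to its right is ever selected. By Property 1, the opposite event has probability at most $1/(bj^2)$. It is also independent of the other subtrees. Consequently,

$$S_j\le(1+j^{-2})^2S'_{j-1}+O(j^4\sigma^j).$$

Since $b\le\rho^2$, for $j\ge2$ we have

$$\frac{S_j}{\rho^j}\le(1+j^{-2})^2\,\frac{S_{j-2}}{\rho^{j-2}}+O\big(j^4(\sigma/\rho)^j\big).$$

Both $\prod_j(1+j^{-2})^2$ and $\sum_jj^4(\sigma/\rho)^j$ converge. Hence $S_j$ and $S'_j$ are $O(\rho^j)$. So is the expected cost of `Test`, which makes at most $2T(s)$ steps.

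Finally, `Value` recurses only on children with $i\le R$. Those children, and the thresholds of the tests, are determined by the local data. Its worst expected cost $V_j$ therefore satisfies $V_j\le(1+m)V_{j-1}+O(\rho^j)$. As $\rho>1+m$, we get $V_h=O(\rho^h)$. ■

### 5.4. Choosing the Weights

**Proof of Theorem 2(a)** Take

$$k=\sqrt b/400,\qquad\kappa_i=1+(i-1)/k,\qquad\eta=\theta=1/2,\qquad a=1/25.$$

Then $\lambda=\zeta=1/12$. Comparison with integrals gives $D\le1+k$ and $G\le1+2\sqrt{kb}$. Therefore

$$\frac Jb\le\sqrt2\,\Big(b^{-3/4}+\frac1{10}\Big)\Big(b^{-1/2}+\frac1{400}\Big)^{1/2}\cdot\frac{26}{25}\cdot\frac{12}{11}<0.94,$$

$$\frac F{\sqrt b}=\frac1{12}\Big(\frac1{2\sqrt b}+\frac1{200}\Big)<0.03,$$

since both expressions are largest at $b=2$. Thus $F\sqrt b+J<b$, which means $\sigma<\sqrt b$. Also $1+m<\sqrt b$, so Property 3 applies with $\rho=\sqrt b$. ■

**Proof of Theorem 2(b)** Let $k=m+\sqrt b$ and $\delta\le1$. Set

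$$\kappa_i=\begin{cases}1+(i-1)/k&\text{if }i-1\le\delta b,\\[2pt]1+(i-1)/(k\sqrt\delta)&\text{otherwise.}\end{cases}$$

By (1), we may take $a=m/k+\sqrt\delta\le2$. Choose $\eta=\theta\le1/10$ so small that

$$\frac1{(1-\theta)(1-3\theta)}\le1+\frac\varepsilon8.$$

Then $\lambda\le a/(1-3\theta)<3$ and $\zeta\le1/2$, and

$$F\le1+(1+\varepsilon/8)(m+k\sqrt\delta).$$

Summing the two ranges of weights separately gives $G\le1+4\delta^{\theta/2}k^\theta b^{1-\theta}$. Since $D\le2k$ and $b\le k^2$,

$$J\le6\,(2/\theta)^\theta\big(k^\theta+4\delta^{\theta/2}k^2\big).$$

Now take $\delta$ small and $b_0$ large, in terms of $\varepsilon$ only. Because $k\ge\sqrt b$, this ensures that

$$F\le m+\varepsilon k/4,\qquad\sqrt J<\varepsilon k/4,\qquad\varepsilon k>2.$$

As $\sigma\le F+\sqrt J$, Property 3 applies with

$$\rho=\max\Big(\sqrt b,\ m+\frac\varepsilon2\,(m+\sqrt b)\Big).$$

This value has both stated properties. ■

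The constant in part (a) is small because one choice covers every $b$. Direct substitution does better. For $b=36$, take $\kappa_i=i$, $k=1$, $\eta=\theta=1/2$ and $a=m=0.1$. Then $J<28.3$ and $6F<3.4$, so $\sigma<6$ and the cost is $O(6^h)$.

### 5.5. RGS and Alpha-Beta

RGS expands some leaves that alpha-beta prunes. The next result shows that any algorithm with a branching factor below $\rho_{\alpha\beta}$ must do so.

**Theorem 3** *Let $p$ be any rank law with $m>0$. An algorithm that on every tree expands only leaves expanded by alpha-beta has worst-case expected cost $\Omega(\rho_{\alpha\beta}(m)^h)$ on $p$-ordered trees.*

**Proof** We describe a tree by its payoffs to the root player. The root has a special child $x$ at a position drawn from $p$, and all leaves below its other children pay $-1$. The second child of $x$ is the root of a winning reluctant tree $\mathcal T$ of height $h-2$. All other leaves below $x$ pay $1$. This tree is $p$-ordered.

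With probability $1-p_1>0$, the child $x$ is not first. Fix such a position, and consider all assignments of $\pm1$ to the leaves of $\mathcal T$. For each assignment, the root value equals the value of $\mathcal T$, and alpha-beta enters $\mathcal T$ with window $(-1,1)$. There are finitely many assignments. So for almost every setting of its coins, the given algorithm is correct and dominates alpha-beta on all of them. Fix such a setting.

We claim that inside $\mathcal T$ it expands new leaves in exactly alpha-beta's order. Suppose it has done so up to some point. Let $z$ be alpha-beta's next leaf in $\mathcal T$, and suppose the algorithm expands a different new leaf $z'$ there.

If $z'$ lies to the left of $z$, alpha-beta has already pruned it, which contradicts domination.

Otherwise, note that every left sibling along the path to $z$ in $\mathcal T$ has been solved without causing a cutoff. Giving all unexpanded leaves the same payoff therefore gives that payoff to every state on the path. Choose the payoff that causes a cutoff at the lowest common ancestor of $z$ and $z'$. This assignment agrees with everything seen so far, and on it alpha-beta prunes $z'$. This again contradicts domination.

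The two constant completions also show that the root value is undetermined while a next leaf $z$ exists. So the algorithm expands alpha-beta's whole sequence in $\mathcal T$. By (3), its expected cost is at least $(1-p_1)c_{h-2}$. ■

### 5.6. RGS and Arbitrary Algorithms

We now assume $p_1\ge\dots\ge p_b$, so that earlier moves are at least as likely to be best.

**Theorem 4** *For every $\varepsilon\in(0,1/2)$ there are $\delta>0$ and $b_0$ such that the following holds. If $b\ge b_0$ and $p$ is nonincreasing and satisfies (1), then every algorithm has worst-case expected cost*

$$\Omega\Big(\big((1-\varepsilon)\max(\sqrt b,m)\big)^h\Big)$$

*on $p$-ordered trees.*

**Proof** For $m\le\sqrt b$, this follows from the Knuth–Moore bound. Assume $m>\sqrt b$ and $\delta\le1/4$. Put

$$n=\lfloor\delta b\rfloor,\qquad m'=\mathbb E_p[\min(R-1,n)].$$

By (1), $m'\ge(1-2\delta)m$. Also $n\le\delta m^2$. Define

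$$\gamma=\frac\varepsilon6,\qquad u=\frac6{\gamma^3m'},\qquad\tau=\frac{u^2}{(1-\gamma)^2},\qquad\mu=(1-\gamma)^3m'-\frac{2un}\gamma .$$

The subtracted term is at most $24\delta m/\gamma^4$. For small $\delta$ and large $b_0$, we therefore have $u<1$ and $\mu\ge(1-\varepsilon)m$.

*An easier problem.* Take a reluctant tree whose root is a win with probability $1/2$. Independently hide each winning leaf with probability $u$ and each losing leaf with probability $1-\gamma$. Show all other leaves for free, and charge only for expanding hidden winning leaves. We may assume that only hidden leaves are expanded, each at most once.

Let $Q_h$ be the infimum of the expected charge over algorithms that identify the root outcome with probability one. Then $Q_0=u/2$, and $Q_h$ is a lower bound on the cost in the theorem. It suffices to prove that $Q_h\ge\mu Q_{h-1}$.

*Typical hidden sets.* Let $H\subseteq\{1,\dots,b\}$ contain each index independently with probability $u$, and let $\pi$ be its law. Write

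$$p(H)=\sum_{j\in H}p_j,\qquad M_i=\sum_{j\in H,\ j>i}p_j,\qquad U=\sum_{i\in H,\ i\le n}M_i.$$

Consider the graph with an edge of weight $p_j$ for every pair $i<j$ with $i\le n$. Then $U$ is the weight induced by $H$. The total edge weight is $m'$, so $\mathbb E[U]=u^2m'$.

Since $p$ is nonincreasing, vertex $i$ has weighted degree at most $(i-1)p_i+\sum_{j>i}p_j\le1$. The squared edge weights sum to at most $\sum_j(j-1)p_j^2\le1$. Only equal or adjacent edges are correlated, so

$$\operatorname{Var}(U)\le u^2+2u^3m'\le\frac{3\,\mathbb E[U]^2}{um'}.$$

By Chebyshev's inequality, $U\ge(1-\gamma)u^2m'$ except with probability at most $\gamma/2$. By Markov's inequality, $H$ has at most $2un/\gamma$ indices $i\le n$, except with probability at most $\gamma/2$. When both statements hold,

$$\sum_{i\in H}M_i\,\mathbf 1\{M_i\ge\tau\}\ \ge\ U-\frac{2un\tau}{\gamma}\ \ge\ \mu\tau .\tag{6}$$

In particular, $p(H)\ge\tau$. We can thus *accept* $H$ with a probability $g(H)$ that vanishes unless (6) holds and that satisfies $\sum_H\pi(H)g(H)=1-\gamma$.

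*Hiding a parent.* Consider a state of height 1, with hidden set $H$ among its children. If the state is a loss, $H$ has law $\pi$. Call the state hidden when $H$ is accepted, which has probability $1-\gamma$.

If the state is a win, the probability that the hidden set is $H$ and the losing child is $j\in H$ equals $\pi(H)(1-\gamma)p_j/u$. So when the losing child is hidden, we may postpone choosing it as follows. Draw a clock $X$ uniformly from $(0,p(H)]$. Add up the masses $p_j$ of the hidden children as they are expanded, and declare the child that first brings the total to at least $X$ to be the loss. This gives the correct law of answers for every adaptive order of expansion.

Call the winning state hidden when its losing child is hidden, $H$ is accepted, and $X>p(H)-\tau$. For a given $H$, this has probability

$$\pi(H)\,g(H)\,(1-\gamma)\,\tau/u.$$

The sum over $H$ is $u$. Parents are therefore hidden with the same probabilities as leaves, independently given their outcomes. Moreover, given that a parent is hidden, $H$ has law proportional to $\pi g$ under either outcome.

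*Removing a level.* Given an algorithm for height $h$, simulate it on an instance of height $h-1$ by treating the real leaves as parents.

For a shown parent, sample all data below it from their conditional law. For a hidden parent, sample $H$ from the common law above, and answer "win" while the expanded mass is at most $p(H)-\tau$. When a request takes the mass above that level, expand the parent. If it is a loss, keep answering "win". If it is a win, draw $X$ uniformly from $(p(H)-\tau,p(H)]$ and answer according to the clock.

The simulated run has the correct distribution, so it identifies the root with probability one.

*Comparing charges.* Only a winning parent with a hidden losing child and an accepted set $H$ can be charged. Condition on this situation, on $H$, on the algorithm's coins, and on all data elsewhere in the tree. The clock $X$ remains uniform on $(0,p(H)]$.

Let $x_1,x_2,\dots$ be the cumulative masses expanded below this parent in the run with $X=p(H)$. Any other run agrees with this one until the mass reaches $X$. If no $x_t$ exceeds $p(H)-\tau$, the parent is never charged. Otherwise it is charged with probability $\tau/p(H)$.

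In the latter case, the expected number of hidden winning children expanded is at least

$$\sum_t\Pr(X>x_t)=\sum_t\frac{p(H)-x_t}{p(H)}.$$

If $i$ is the $t$-th smallest member of $H$, then at least $M_i$ mass remains after any $t$ expansions, because $p$ is nonincreasing. So whenever $M_i\ge\tau$, the $t$-th expansion occurs and $p(H)-x_t\ge M_i$. By (6), the sum is at least $\mu\tau/p(H)$.

Summing over parents, the expected charge of the original algorithm is at least $\mu$ times that of the simulation. Hence $Q_h\ge\mu Q_{h-1}$. ■

Together, Theorems 2 and 4 determine the optimal branching factor to within a factor $1\pm\varepsilon$, for large $b$ and every nonincreasing rank law satisfying (1). The Knuth–Moore bound is attainable when $m\le(1-\varepsilon)\sqrt b$ and unattainable when $m\ge(1+2\varepsilon)\sqrt b$. Near this threshold, Theorem 3 shows that dominating alpha-beta costs a factor approaching the golden ratio at every level of the tree.

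## 6. Discussion

Several ingredients of RGS have precedents. Backing up two scores resembles conspiracy numbers [McAllester, 1988] and proof-number search [Allis et al., 1994]. Charging a path for its unlikely moves is the idea behind limited discrepancy search [Harvey and Ginsberg, 1995], realization-probability search [Tsuruoka et al., 2002], and the late-move reductions of chess programs. Orseau et al. [2018] prove guarantees for this idea in single-agent search. Using a cheap search to choose the move for an expensive one is familiar as internal iterative deepening.

On the analytical side, the fractional power in Property 2 is in the spirit of sequential decoding [Gallager, 1968]. Removing one level at a time, as in Theorem 4, follows Saks and Wigderson [1986]. Recurrence (3) is standard.

The closest recent analysis is that of Boige et al. [2025]. In their Boolean model, a win has one uniformly placed losing child, and each other child is independently a loss with some probability $f$. These trees are $m$-ordered with $m=(1-f)/f$. For $f<1$, the branching factor they derive for left-to-right search exceeds $\sqrt b$. By Theorem 2(a), RGS attains $\sqrt b$ for every fixed $f\in(0,1)$ once $b$ is large.

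Each step of RGS takes $O(bh)$ arithmetic operations, so for tall trees the exponential saving also holds in running time. Interleaving RGS with alpha-beta keeps the number of expansions within twice that of the better algorithm on every tree. Like FSSS, however, RGS may need exponential memory. Its constants have not been optimized, and we make no claim about the heights reached in practice.

Some independence between ordering errors is necessary. Consider a heuristic that is uniformly random everywhere with a small fixed probability, and perfect otherwise. It has small $m$, but the worst-case expected cost still grows at the Saks–Wigderson rate.

## 7. Future Work

Without the tail condition (1), our results locate the threshold only up to a constant factor. The exact optimal branching factor for fixed $b$ above the threshold also remains undetermined. It would be useful to know whether repeated depth-first passes can replace the stored probes, and so attain the Knuth–Moore bound in polynomial space.
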